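\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\risk}{\triangle^w}

\title{Sharp Generalization Limits for Minimax Problems\\ with Two Surrogate Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the two players of a minimax problem follow different surrogate losses, they play a general-sum game. We determine what this does to generalization. We study two-player convex games with bounded gradients on Euclidean unit balls in $\R^d$, and measure the players' regrets on the population, which extends the weak primal-dual risk. One pass of stochastic gradient descent ascent (SGDA) over $n$ examples has risk $O(1/\sqrt n)$ in every dimension. We show that averaging the examples destroys information needed for this rate. The best rule that sees only the empirical game, even in full and with unlimited computation, has worst-case risk $\Theta(\min\{1,d^{1/4}/\sqrt n\})$. If the gradients are also $1$-Lipschitz, the best method making $Q\ge\lceil\log_2n\rceil^2$ full-batch queries has risk $\Theta(1/\log n)$ once $d\ge Cn^2\log^7n\cdot\log(nQ)$. In high dimension, full-batch methods with polynomially many queries therefore need exponentially more examples than one-pass SGDA. Finally, on the same smooth class with $d\ge Cn$, SGDA with $T$ draws with replacement and step size $1/\sqrt T$ has risk $\Theta(\min\{1,1/\sqrt T+T/n\})$. With a common loss for the two players, each of these three approaches is known to attain $O(1/\sqrt n)$.
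\end{abstract}

\section{Introduction}

In minimax learning, one player minimizes an expected loss and another maximizes it. The usual approach replaces the expectation by an average over $n$ examples, solves the resulting empirical game, and shows by algorithmic stability that the solution generalizes. For convex-concave losses this works in every dimension. The regularized empirical saddle point~\cite{zhang}, the proximal point method~\cite{farnia} and SGDA~\cite{lei} all attain weak primal-dual risk $O(1/\sqrt n)$.

In practice, the players often do not follow the same loss. Two examples are the following.\\*[1pt]
\textbf{Player-wise smoothing.} In zeroth-order SGDA, each player may perturb only its own variable. The two updates are then unbiased for two different smoothings of the loss~\cite{source}.\\*[1pt]
\textbf{Player-specific objectives.} One player may be given a modified loss with better gradients, as in the non-saturating training of GANs~\cite{gan}.

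Motivated by the first example, Zeng, Lei and Ying~\cite{source} proposed a stability framework in which each player has its own surrogate loss. Their general bound has the same form for two surrogates as for one, which suggests that the second surrogate has no statistical cost. Online learning points the same way, since one pass over the data gives both players regret $O(1/\sqrt n)$ however their convex losses are related. But the gradient field of two surrogates need not be monotone, and we show that the general bound of~\cite{source} can then fail. This raises a question that is not tied to one algorithm:

\medskip
\noindent\textit{When the players follow different convex losses, can an equilibrium still be learned from the empirical game?}
\medskip

We answer it with matching upper and lower bounds for games with bounded gradients on unit balls in $\R^d$. Our contributions are as follows.

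\noindent$\bullet$ Among all rules that depend on the data only through the empirical game, the minimax risk is $\Theta(\min\{1,d^{1/4}/\sqrt n\})$ for all $n$ and $d$ (Theorem~\ref{thm:emp}). The lower bound is information-theoretic. It covers every way of regularizing, perturbing or selecting an empirical equilibrium.

\noindent$\bullet$ For games with $1$-Lipschitz gradients, the minimax risk of methods with $Q\ge\lceil\log_2n\rceil^2$ full-batch queries is $\Theta(1/\log n)$ when $d\ge Cn^2\log^7n\cdot\log(nQ)$ (Theorem~\ref{thm:batch}). With polynomially many queries, their dimension-free sample complexity is $\exp(\Theta(1/\epsilon))$, against $\Theta(1/\epsilon^2)$ for one-pass SGDA.

\noindent$\bullet$ On the same smooth class with $d\ge Cn$, with-replacement SGDA with step size $1/\sqrt T$ has worst-case risk $\Theta(\min\{1,1/\sqrt T+T/n\})$ (Theorem~\ref{thm:sgda}). Its best rate is $n^{-1/3}$. The choice $T\asymp n$, which is optimal for a common loss, gives constant risk.

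\section{Related Work}

\textbf{Stability and Generalization.}
Stability bounds~\cite{bousquet,hardt} were extended to minimax problems in~\cite{zhang,farnia,lei,bgm} and to biased minimax methods in~\cite{source}. In stochastic convex optimization, unregularized empirical minimizers can fail~\cite{ssss,feldman,burla}, but regularization restores the optimal rate~\cite{ssss}.

The closest lower bounds to ours are those of Amir et al.~\cite{never} and Kale et al.~\cite{kale}. The first shows that full-batch methods need $\Omega(1/\epsilon^4)$ iterations on nonsmooth convex losses, although $O(1/\epsilon^2)$ examples still suffice. We use its oracle model. The second separates SGD from regularized empirical minimization when only the population loss is convex. In our games every sample loss is convex in the player's own variable. With-replacement SGD for convex minimization is optimal after $n$ steps with suitable averaging~\cite{benign}, and can overfit after order $n\log n$ steps on nonsmooth losses~\cite{rapid}.

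\textbf{Learning Equilibria from Averaged Data.}
No-regret play~\cite{zinkevich} approaches the set of coarse correlated equilibria~\cite{moulin}; see~\cite{anagnostides} for recent results on the complexity of correlated equilibria beyond normal-form games. Empirical game-theoretic analysis transfers equilibria to the population through uniform approximation of the payoffs~\cite{tuyls}. Our dimension threshold $d\approx n^2$ parallels the threshold for the number of queries in adaptive data analysis~\cite{dwork,bnsssu,steinke}, and our upper bound in Theorem~\ref{thm:emp} uses the noise addition argument from that literature. In our matching lower bound, correlated sampling errors conceal a correlation between two signals. This effect is familiar from regression with many weak instruments, where sample splitting is a remedy~\cite{angrist,mikusheva}.

\section{Problem Formulation}

Let $B$ be the Euclidean unit ball in $\R^d$ and write $x=(x^1,x^2)=(w,v)\in B\times B$. An example $z\sim\Pb$ determines two continuous functions $f_1(\cdot;z)$ and $f_2(\cdot;z)$. The first player minimizes $F_1=\E_zf_1$ over $w$, and the second maximizes $F_2=\E_zf_2$ over $v$. A sample $S=\{z_1,\dots,z_n\}$ of independent examples defines the \emph{empirical game}
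\[
F_{j,S}(x)=\frac1n\sum_{i=1}^nf_j(x;z_i),\qquad j=1,2.
\]
The gradient field is $g=(g^1,g^2)=(\nabla_wf_1,-\nabla_vf_2)$. We denote its population and empirical means by $G$ and $G_S$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, $C$ denotes a sufficiently large universal constant, and $\Proj$ is the projection onto $B\times B$.

\begin{definition}[Weak risk]
Let $(w,v)$ be the random output of an algorithm $\cA$. The players' regrets are
\[
R_1=\sup_{w'\in B}\E\big[F_1(w,v)-F_1(w',v)\big],\qquad
R_2=\sup_{v'\in B}\E\big[F_2(w,v')-F_2(w,v)\big],
\]
with expectations over $S$ and $\cA$. The weak risk is $\risk(\cA)=R_1+R_2$.
\end{definition}

If $f_1=f_2$, this is exactly the weak primal-dual risk of~\cite{zhang,lei,source}. In general, $\max\{R_1,R_2\}\le\epsilon$ says that the law of the output is an $\epsilon$-coarse correlated equilibrium. We prove all upper bounds for each regret separately and all lower bounds for their sum. Our rates therefore hold for both measures.

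\begin{assumption}\label{ass:convex}
For every $z$, $f_1$ is convex and differentiable in $w$, $f_2$ is concave and differentiable in $v$, and $\|g^j(x;z)\|\le1$ for all $x$ and $j$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For every $z$, the map $x\mapsto g(x;z)$ is $L$-Lipschitz.
\end{assumption}

Let $\cG(d)$ be the class of games $(f_1,f_2,\Pb)$ satisfying Assumption~\ref{ass:convex}, and let $\cG(d,L)$ be the subclass also satisfying Assumption~\ref{ass:smooth}. Both assumptions concern only each player's gradient in its own variable. An algorithm knows $n$ and the class, but not the game.

\begin{definition}[Access to the data]
An \emph{empirical-game rule} is any randomized map from the pair of functions $(F_{1,S},F_{2,S})$ to $B\times B$. A \emph{$Q$-query full-batch method} is an empirical-game rule that reads its input only by evaluating $F_{1,S}$, $F_{2,S}$ and $G_S$ at $Q$ adaptively chosen points of $B\times B$.
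\end{definition}

SGDA is not an empirical-game rule, because it reads individual examples. It starts at $x_1=0$ and updates
\begin{equation}\label{eq:sgda}
x_{t+1}=\Proj\big(x_t-\eta g(x_t;z_{i_t})\big).
\end{equation}
Unless stated otherwise, it outputs a uniformly random one of $x_1,\dots,x_T$. In \emph{with-replacement} SGDA, the indices $i_t$ are independent and uniform on $[n]$. In \emph{one-pass} SGDA, $i_t=t$ and $T=n$.

\section{Stability \& Generalization with Two Surrogates}

\subsection{Failure of the Common-Loss Stability Bound}

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. An algorithm is $\epsilon$-argument-stable if
\[
\frac1n\sum_{i=1}^n\E\|\cA(S)-\cA(S^{(i)})\|^2\le\epsilon^2,
\]
where the two runs use the same indices. All proofs are in Appendix~\ref{app}.

\begin{proposition}\label{prop:unstable}
Let $d=1$, $n\ge3$, and $z\in\{0,1\}$ with $\Pb(z=1)=1/n$. Let $f_1=-(v+z)w$ and $f_2=(w+z)v$. If the last iterate of with-replacement SGDA with $\eta=1/n$ and $T=\lceil4n\log n\rceil$ is $\epsilon$-argument-stable, then $\epsilon\ge1/(2\sqrt n)$.
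\end{proposition}

\begin{remark}
Both functions are convex-concave. For large $n$, the example satisfies the hypotheses of~\cite[Theorem~2]{source} with, in the notation there, $A=1$, $B=8/n$, $\bar A=\bar B=0$ and $\widetilde G^2=8$. That theorem would give $\epsilon=O(\log n/n)$. Its proof uses monotonicity of $(\nabla_wf_1,-\nabla_vf_2)$, which holds for a common convex-concave loss but not for an arbitrary pair. The applications in~\cite{source} with a common loss are unaffected. Our example also does not decide the case of their particular zeroth-order surrogates.
\end{remark}

\subsection{Empirical-Game Rules: Convex Case}

One could hope to repair this instability by solving the empirical game more carefully. Our first main result determines how much any such repair can achieve.

\begin{theorem}[Minimax risk of empirical-game rules]\label{thm:emp}
For all $n,d\ge1$,
\[
\inf_{\cA}\ \sup_{\cG(d)}\ \risk(\cA)\ \asymp\ \min\Big\{1,\frac{d^{1/4}}{\sqrt n}\Big\},
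\]
where the infimum is over all empirical-game rules. The lower bound already holds on $\cG(d,L)$ with $L=\min\{\sqrt d,n\}$. The upper bound is attained by full-batch gradient descent ascent with Gaussian noise.
\end{theorem}

\begin{remark}[Comparison]
For small $\epsilon$, the empirical game must be built from $\Theta(\sqrt d/\epsilon^2)$ examples to yield risk $\epsilon$. Access to the individual examples reduces this to $\Theta(1/\epsilon^2)$ (Theorem~\ref{thm:sgda}), and so does the assumption $f_1=f_2$~\cite{zhang}.
\end{remark}

\begin{remark}[The hard game]
The first player has a linear loss. The second chooses one number, whose best value depends on a hidden sign. This sign creates a correlation between the coefficients of $F_1$ and $F_2$. We give the sampling errors the opposite correlation, so that the empirical game has almost the same law for either sign. If bounded gradients are relaxed to $\sup_x\E_z\|g^j(x;z)\|^2\le1$, the same proof gives the lower bound with $f_1$ linear and $f_2$ bilinear.
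\end{remark}

\section{Gradient Methods: Smooth Case}

The sample losses in Theorem~\ref{thm:emp} have a smoothness constant that grows with $d$. We now fix $L=1$. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Worst-case weak risk. The middle column lists known upper bounds. The rates in the last column are tight under the conditions of the indicated theorems. For SGDA, $\eta\asymp1/\sqrt T$ and $T$ is tuned.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Method and class & Common loss & Two surrogates\\
\midrule
One-pass SGDA, $\cG(d)$ & $n^{-1/2}$~\cite{njls} & $n^{-1/2}$ (classical)\\
With-replacement SGDA, $\cG(d,1)$ & $n^{-1/2}$~\cite{lei} & $n^{-1/3}$ (Theorem~\ref{thm:sgda})\\
Best empirical-game rule, $\cG(d)$ & $n^{-1/2}$~\cite{zhang} & $\min\{1,d^{1/4}n^{-1/2}\}$ (Theorem~\ref{thm:emp})\\
Best full-batch method, $\cG(d,1)$ & $n^{-1/2}$~\cite{farnia} & $1/\log n$ (Theorem~\ref{thm:batch})\\
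\bottomrule
\end{tabular}
\end{table}

\subsection{Full-Batch Methods}

\begin{theorem}[Minimax risk of full-batch methods]\label{thm:batch}
Let $n\ge C$.
\begin{itemize}
\item[(a)] If $Q\ge1$ and $d\ge Cn^2\log^7n\cdot\log(nQ)$, then for every $Q$-query full-batch method $\cA$ there is a game in $\cG(d,1)$ with $\risk(\cA)\gtrsim1/\log n$. In this game, each player's loss is linear in its own variable.
\item[(b)] For every $d$, there is a full-batch method with at most $\lceil\log_2n\rceil^2$ queries such that $\max\{R_1,R_2\}\lesssim1/\log n$ on all of $\cG(d,1)$.
\end{itemize}
\end{theorem}

\begin{remark}[An exponential separation]
Part (a) covers full-batch gradient descent ascent, extragradient and optimistic methods, with any regularizer, momentum or injected noise. For $d=n^3$ it allows $Q=\exp(\sqrt n)$ queries. Hence methods with a query budget polynomial in $n$ and $d$ need $\exp(\Omega(1/\epsilon))$ examples to guarantee risk $\epsilon$ in every dimension, and $\exp(O(1/\epsilon))$ examples suffice. The separation in~\cite{never} is polynomial and concerns iterations. This one is exponential and concerns examples.
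\end{remark}

\begin{remark}[The dimension is nearly optimal]
The algorithm of Theorem~\ref{thm:emp} uses at most $n$ queries and has risk $o(1/\log n)$ when $d=o(n^2/\log^4n)$. So for $n\le Q\le\mathrm{poly}(n)$, the dimension in part (a) is optimal up to logarithmic factors.
\end{remark}

\begin{remark}[The hard game]
To a full-batch method, the game looks like a nearly bilinear chain of $\Theta(\log n)$ links. The first direction of the chain carries a faint record of the sample. The method cannot remove this record, and each link enlarges it by a constant factor. At the end of the chain, a function with constant Lipschitz norm can tell whether an example belongs to the sample. The last link is present only for examples outside the sample, so the method never sees it.
\end{remark}

\subsection{SGDA}

\begin{theorem}[Risk of SGDA]\label{thm:sgda}
Let $n,T\ge2$ and $0<\eta\le1$.
\begin{itemize}
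\item[(a)] On $\cG(d)$, with-replacement SGDA satisfies
\[
\max\{R_1,R_2\}\le\frac1{2\eta T}+\frac\eta2+\frac{4T}n.
\]
One-pass SGDA satisfies this bound without the last term.
\item[(b)] If $d\ge Cn$ and $\eta T\ge C\log T$, there is a game in $\cG(d,1)$ on which with-replacement SGDA has
\[
\risk\gtrsim\min\Big\{1,\ \frac1{\sqrt T}+\frac1{\eta T}+\frac Tn\Big\}.
\]
Without the conditions on $d$ and $\eta T$, this holds with the term $T/n$ removed.
\end{itemize}
\end{theorem}

\begin{remark}[Parameter choices]
Let $d\ge Cn$. For $\eta=1/\sqrt T$ the bounds match for every $T$, since the condition on $\eta T$ fails only for bounded $T$. The best choice is $T\asymp n^{2/3}$, with risk $n^{-1/3}$. No choice with $\eta\le1$ and $T\le\exp(n^{1/3})$ has a better order: if the condition on $\eta T$ fails, then $1/(\eta T)\gtrsim n^{-1/3}$. At $T=n$ and $\eta=1/\sqrt n$, sampling without replacement gives risk $O(1/\sqrt n)$, while sampling with replacement can give constant risk.
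\end{remark}

\section{Future Work}

Two questions remain. First, Theorem~\ref{thm:batch} limits the number of queries, while Theorem~\ref{thm:emp} lets the smoothness constant grow. We do not know whether a rule that sees the entire empirical game can attain a polynomial, dimension-free rate on $\cG(d,1)$. Second, our lower bounds are worst-case over pairs of surrogates. Better rates may hold when the two surrogates are close, or when the gradient field also has a Lipschitz Jacobian.

\appendix
\section{Proof}\label{app}

The upper bounds use two standard facts. By convexity, the output $x$ of any algorithm satisfies
\begin{equation}\label{eq:lin}
R_j\le\sup_{u\in B}\E\langle G^j(x),x^j-u\rangle,
\end{equation}
with equality if the loss of player $j$ is linear in $x^j$. Also, if $x_1=0$ and $x_{t+1}=\Proj(x_t-\eta\hat g_t)$, then expanding $\|x_{t+1}^j-u\|^2$ and summing gives~\cite{zinkevich}
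\begin{equation}\label{eq:ogd}
\frac1T\sum_{t=1}^T\langle\hat g_t^j,x_t^j-u\rangle\le\frac1{2\eta T}+\frac\eta{2T}\sum_{t=1}^T\|\hat g_t^j\|^2,\qquad u\in B.
\end{equation}

\subsection{Proof on Instability}

\begin{proof}[Proof of Proposition~\ref{prop:unstable}]
By induction, $w_t=v_t\ge0$ and
\[
w_{t+1}=\min\{1,(1+\eta)w_t+\eta z_{i_t}\}.
\]
Fix $i$. With probability $(1-1/n)^n/n\ge1/(4n)$, all examples in $S$ are zero and $z_i'=1$. Independently, index $i$ is drawn in the first $n$ steps with probability at least $1/2$. On both events, the run on $S$ stays at zero. The run on $S^{(i)}$ reaches at least $1/n$, and then reaches $1$ within $\lceil2n\log n\rceil$ further steps. The final squared distance is $2$, so $\epsilon^2\ge1/(4n)$.
\end{proof}

\subsection{Proofs on Empirical-Game Rules}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:emp}]
Since $R_j\le2$, we may assume $d\le n^2$. Let $T=\lceil n/\sqrt d\rceil$ and $\eta=1/\sqrt T$. Run the recursion in \eqref{eq:ogd} with $\hat g_t=G_S(x_t)+\xi_t$, where the $\xi_t\sim N(0,I_{2d}/d)$ are independent, and output a uniformly random iterate.

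Fix $u\in B$ and put $\psi(x;z)=\langle g^j(x;z),x^j-u\rangle\in[-2,2]$. Since $\E\|\hat g_t^j\|^2\le2$, Eq.~\eqref{eq:ogd} gives
\[
\frac1n\sum_{i=1}^n\E\,\psi(\cA(S);z_i)\le\frac{3}{2\sqrt T}.
\]
We have $\|G_S(x)-G_{S^{(i)}}(x)\|^2\le8/n^2$ for all $x$. By the chain rule, the laws of $(\hat g_t)_{t\le T}$ on the two datasets have Kullback--Leibler divergence at most $4Td/n^2$. By Pinsker's inequality, the outputs are within total variation distance $\sqrt{2Td}/n$.

The output $\cA(S^{(i)})$ is independent of $z_i$ and has the same law as $\cA(S)$. Hence, for $x=\cA(S)$,
\[
\E\langle G^j(x),x^j-u\rangle=\frac1n\sum_{i=1}^n\E\,\psi(\cA(S^{(i)});z_i)
\le\frac3{2\sqrt T}+\frac{4\sqrt{2Td}}n\lesssim\frac{d^{1/4}}{\sqrt n}.
\]
Eq.~\eqref{eq:lin} completes the proof.
\end{proof}

We now construct the hard games. Let $c\le1/100$ and $\gamma\le1$ be small universal constants, fixed below, and set
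\[
M=\min\{d,n^2\},\qquad p=\big(c\sqrt M/n\big)^{1/2}=\sqrt c\,\min\{1,d^{1/4}/\sqrt n\}.
\]
We use the first $M$ coordinates of $w$ and the first coordinate $v_1$ of $v$.

A game is indexed by a sign $s$ and a vector $\alpha\in\R^M$. Under the prior, $s$ is uniform. Independently, the $\alpha_k$ are i.i.d.\ from the equal mixture of $N(p,1)$ and $N(-p,1)$. Their density is $\phi(a)e^{-p^2/2}\cosh(pa)$, where $\phi$ is the standard normal density.

An example $z=(k,\sigma,X)$ has $k$ uniform on $[M]$, $\sigma\in\{\pm1\}$, and
\[
\Pb(\sigma\mid k)=\frac{e^{-sp\alpha_k\sigma}}{2\cosh(p\alpha_k)},\qquad
X=\frac p{\sqrt M}\,\alpha+cs\sigma e_k.
\]
With $h(t)=\max\{-1,\min\{1,t\}\}$, the losses are
\begin{equation}\label{eq:hard}
f_1(w,v;z)=-\langle X,w\rangle,\qquad f_2(w,v;z)=\gamma\sigma v_1h(\sqrt M\,w_k).
\end{equation}

Let $U_k$ be the sum of the signs $\sigma$ over the sampled examples with index $k$, and let $y=\alpha+spU$. Since $c/n=p^2/\sqrt M$,
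\[
F_{1,S}=-\frac p{\sqrt M}\langle y,w\rangle,\qquad
F_{2,S}=\frac{\gamma v_1}n\sum_{k=1}^MU_k\,h(\sqrt M\,w_k).
\]
The empirical game is therefore a function of $Y=\big(y,(k_i,\sigma_i)_{i\le n}\big)$.

\begin{lemma}\label{lem:hide}
If $c$ is small enough, the laws of $Y$ given $s=1$ and given $s=-1$, with $\alpha$ integrated out, have total variation distance at most $0.3$.
\end{lemma}

\begin{proof}
Condition on $k_1,\dots,k_n$, which are independent of $(s,\alpha)$. Given $s$, the observations for different coordinates are then independent. Consider a coordinate sampled $r$ times, and drop its index. Substitute $\alpha=y-spU$ and use
\[
\phi(\alpha)e^{-sp\alpha U}=\phi(y)e^{p^2U^2/2}.
\]
The joint density of $(y,\sigma_1,\dots,\sigma_r)$ is then
\[
\rho_s=2^{-r}\phi(y)\,e^{p^2(U^2-1)/2}\cosh(py-sp^2U)^{1-r}.
\]
It does not depend on $s$ if $r=1$. The same holds if $r=0$, because then $U=0$.

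The function $\log\cosh(a+b)-\log\cosh(a-b)$ vanishes on both axes, and its mixed derivative lies in $[0,2]$. Its absolute value is thus at most $2|ab|$. For $r\ge2$, the log-likelihood ratio $\ell=\log(\rho_1/\rho_{-1})$ satisfies
\[
|\ell|\le2(r-1)p^3|yU|.
\]
Given $\alpha$ and $s$, the variable $U$ is a sum of $r$ independent signs, each with mean at most $p|\alpha|$ in absolute value. So
\[
\E[U^2\mid\alpha,s]\le r+r^2p^2\alpha^2,\qquad
\E[U^4\mid\alpha,s]\lesssim r^2+r^4p^4\alpha^4.
\]
Since $y^2\le2\alpha^2+2p^2U^2$, we get $\E[y^2U^2\mid s]\lesssim r(1+p^2r)^3$. The inequality $(\sqrt{\rho_1}-\sqrt{\rho_{-1}})^2\le(\rho_1+\rho_{-1})\ell^2/4$ now gives
\[
\int(\sqrt{\rho_1}-\sqrt{\rho_{-1}})^2\lesssim p^6r(r-1)^2(1+p^2r)^3.
\]

The squared Hellinger distance is subadditive over independent coordinates. It remains to sum this bound over the $M$ coordinates and average over $r\sim\mathrm{Bin}(n,1/M)$. For $n=1$ it vanishes. For $n\ge2$, let $m=n/M$ and $r'\sim\mathrm{Bin}(n-2,1/M)$. For every nonnegative function $\chi$,
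\[
\E[r(r-1)\chi(r)]\le m^2\,\E\chi(r'+2).
\]
Also $\E(r'+2)^a\lesssim(1+m)^a$ for $a\le4$, and $p^2(1+m)\le2c$. The squared Hellinger distance between the two laws of $Y$ is therefore at most a universal constant times
\[
Mp^6m^2(1+m)=c^3\Big(\frac{\sqrt M}n+\frac1{\sqrt M}\Big)\le2c^3.
\]
Total variation distance is at most the Hellinger distance, which proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:emp}]
Let $\mathcal E$ be the event that $\|\alpha\|^2\le40M$ and that $|\alpha_k|\ge1/50$ for at least $M/2$ indices. We have $\E\alpha_k^2\le2$, and the density of $\alpha_k$ is at most $0.4$. Markov's inequality gives $\Pr(\mathcal E)\ge0.9$. On $\mathcal E$, $\|X\|\le\sqrt{40c}+c\le1$, so the game \eqref{eq:hard} belongs to $\cG(d,\sqrt M)$. Extend the given rule arbitrarily to inputs on which it is undefined.

Fix $s$ and $\alpha$ in $\mathcal E$. The vector $b=\E X$ has coordinates
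\[
b_k=\frac p{\sqrt M}\alpha_k-\frac cM\tanh(p\alpha_k).
\]
Thus $b_k$ is $p\alpha_k/\sqrt M$ times a number in $[1/2,1]$, and $p/150\le\|b\|\le7p$. Put $w^*=b/\|b\|$. The second population payoff is
\[
F_2(w,v)=-\gamma sv_1\Lambda(w),\qquad
\Lambda(w)=\frac1M\sum_{k=1}^M\tanh(p\alpha_k)\,h(\sqrt M\,w_k).
\]
By Cauchy--Schwarz, $\Lambda$ is $7p$-Lipschitz. Every term of $\Lambda(w^*)$ is nonnegative, and $\sqrt M|w_k^*|\ge1/700$ whenever $|\alpha_k|\ge1/50$. Hence $\Lambda(w^*)\ge c_1p$ for a universal $c_1\in(0,1)$.

Consider the deviations $w^*$ and $v^*=-se_1$, which do not depend on the sample. Let $(w,v)\in B\times B$ and $\delta=\|w-w^*\|$. Since $1-\langle w,w^*\rangle\ge\delta^2/2$,
\begin{align*}
&F_1(w,v)-F_1(w^*,v)+F_2(w,v^*)-F_2(w,v)\\
&\qquad=\|b\|\big(1-\langle w,w^*\rangle\big)+\gamma(1+sv_1)\Lambda(w)\\
&\qquad\ge p\delta^2/300+\gamma c_1p(1+sv_1)-14\gamma p\delta\\
&\qquad\ge\gamma p\big(c_1(1+sv_1)-14700\gamma\big).
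\end{align*}

Now average over the prior, the sample and the rule. Lemma~\ref{lem:hide} gives $\E[sv_1]\ge-0.3$, so
\[
\E[(1+sv_1)\I_{\mathcal E}]\ge0.7-2\Pr(\mathcal E^c)\ge1/2.
\]
With $\gamma=c_1/60000$, the prior mean of $\I_{\mathcal E}\risk(\cA)$ is at least $\gamma c_1p/4$. Some game in $\mathcal E$ therefore has $\risk(\cA)\gtrsim p$.
\end{proof}

The proof is unchanged if $h(t)=t$. In that case $f_2$ is bilinear and $\E_z\|g^2(x;z)\|^2\le\gamma^2\|w\|^2\le1$, which is the variant mentioned after Theorem~\ref{thm:emp}.

\subsection{Proofs on Gradient Methods}

\subsubsection{Full-Batch Methods}

\begin{proof}[Proof of Theorem~\ref{thm:batch}(b)]
We use implicit gradient steps, as in~\cite{prox,clairvoyant}, and stop early. Define a deterministic sequence by
\[
x_0^*=0,\qquad x^*_{t+1}=\Proj\big(x_t^*-\tfrac12G(x^*_{t+1})\big).
\]
Each step is the fixed point of a $\frac12$-contraction. The projection inequality for player $j$ gives, for $u\in B$,
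\[
\langle G^j(x^*_{t+1}),x^{*j}_{t+1}-u\rangle\le\|x_t^{*j}-u\|^2-\|x_{t+1}^{*j}-u\|^2.
\]
The average of the left side over $T$ steps is thus at most $1/T$.

The method starts at $x_0=0$. It obtains $x_{t+1}$ by iterating $y\mapsto\Proj(x_t-\frac12G_S(y))$ for $\lceil\log_2n\rceil$ rounds from $y=x_t$. The result is within $3/n$ of the fixed point. Comparing the two fixed-point equations gives
\[
\|x_{t+1}-x_{t+1}^*\|\le2\|x_t-x_t^*\|+\|G_S(x^*_{t+1})-G(x^*_{t+1})\|+3/n.
\]
The middle term has mean at most $\sqrt{2/n}$, because $x_{t+1}^*$ is deterministic. Therefore $\E\|x_t-x_t^*\|\le5\cdot2^t/\sqrt n$.

Take $T=\lceil\frac14\log_2n\rceil$ and output a uniformly random one of $x_1,\dots,x_T$. The map $x\mapsto\langle G^j(x),x^j-u\rangle$ is $3$-Lipschitz, so \eqref{eq:lin} gives $R_j\le1/T+30n^{-1/4}$.
\end{proof}

The lower bound borrows the bilinear chain from oracle complexity~\cite{ouyang}, and random embeddings with flat regions from~\cite{woodworth,never}. Its new ingredient is a chain whose directions encode the sample with increasing separation. Let $N=\lceil n^2\log^2n\rceil$, let $M$ be a power of two in $[60N\log N,120N\log N)$, and put
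\[
D=2M,\qquad k=\log_2(M/2)\asymp\log n.
\]
Let $\mathcal J$ be the family of $n$-element subsets of $[N]$.

\begin{lemma}[Codes with increasing separation]\label{lem:code}
There are maps $m_0,\dots,m_k:\mathcal J\to\{\pm D^{-1/2}\}^D$ with the following properties.
\begin{itemize}
\item[(i)] The negative entries of $m_0(J)$ are exactly those in $J$. The last $M$ entries of every $m_l(J)$ are positive.
\item[(ii)] If $|l-l'|=1$, then $\|m_{l'}(J)-m_{l'}(J')\|\le5\|m_l(J)-m_l(J')\|$.
\item[(iii)] If $J\ne J'$, then $\|m_k(J)-m_k(J')\|\ge1/5$.
\end{itemize}
\end{lemma}

\begin{proof}
We construct binary words $c_l(J)\in\{0,1\}^M$ whose Hamming distances satisfy, with $h=|J\triangle J'|$,
\begin{equation}\label{eq:ham}
\tfrac15\min\{M,2^lh\}\le\mathrm{dist}\big(c_l(J),c_l(J')\big)\le2\min\{M,2^lh\}.
\end{equation}
If $2^lN\le M$, repeat the indicator vector of $J$ exactly $2^l$ times and pad with zeros. The distance is then $2^lh\le M$.

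Otherwise, multiply the indicator modulo two by a random $M\times N$ matrix whose entries are independently $1$ with probability $q=2^l/M\le1/2$. The distance depends only on $J\triangle J'$. It is binomial with mean
\[
\tfrac M2\big(1-(1-2q)^h\big)\in[0.43,1]\cdot\min\{M,2^lh\}.
\]
In this case $\min\{M,2^lh\}\ge60h\log N$. By Chernoff's bound, \eqref{eq:ham} fails for a given difference set with probability at most
\[
2\exp\big(-\min\{M,2^lh\}/20\big)\le2N^{-3h}.
\]
There are at most $N^h$ difference sets of size $h$, so a suitable matrix exists.

Append $M$ zeros to $c_l(J)$ and replace each bit $a$ by $(-1)^a/\sqrt D$. This gives (i). The squared Euclidean distance is $2/M$ times the Hamming distance, so (ii) and (iii) follow from \eqref{eq:ham}.
\end{proof}

For $\tau>0$, write $[t]_\tau=\mathrm{sign}(t)(|t|-\tau)_+$. Put $\nu=\tau/(4\sqrt D)$ and define
\[
\mathcal T_l(J)=\big\{a\in\R^D:\ \|a-\langle a,m_l(J)\rangle m_l(J)\|_\infty\le\nu\big\}.
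\]

\begin{lemma}[One link]\label{lem:link}
Fix $l$. Let $y$ map $\mathcal J$ into a Euclidean unit ball, with $\|y(J)-y(J')\|\le5\|m_l(J)-m_l(J')\|$. Then there is a $29$-Lipschitz map $\Phi$ on $\R^D$ with $\Phi(0)=0$ such that
\[
\Phi(a)=[\langle a,m_l(J)\rangle]_\tau\,y(J)\qquad\text{for all }J\in\mathcal J,\ a\in\mathcal T_l(J).
\]
\end{lemma}

\begin{proof}
Take $a\in\mathcal T_l(J)$ and $a'\in\mathcal T_l(J')$. Write $m,m'$ for the two codewords, $t=\langle a,m\rangle$ and $t'=\langle a',m'\rangle$. We may assume $|t|\ge|t'|$. If $|t|\le\tau$, both prescribed values are zero, so assume $|t|>\tau$.

Let $\theta$ be the fraction of entries where $m$ and $m'$ differ. Then $\|m-m'\|=2\sqrt\theta$, and $\theta\le1/2$ by Lemma~\ref{lem:code}(i). There are at least $\theta D$ indices $i$ with $tt'm_im_i'\le0$. Indeed, we take the differing entries if $tt'\ge0$, and the agreeing entries otherwise. At each such index,
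\[
|a_i-a_i'|\ge|t|/\sqrt D-2\nu\ge|t|/(2\sqrt D).
\]
It follows that $|t|\,\|m-m'\|\le4\|a-a'\|$. Since $\|a'\|\le|t'|+\tau/4\le2|t|$, we also have
\[
|t-t'|\le\|a-a'\|+\|a'\|\,\|m-m'\|\le9\|a-a'\|.
\]
Combining these bounds,
\[
\big\|[t]_\tau y(J)-[t']_\tau y(J')\big\|\le5|t|\,\|m-m'\|+|t-t'|\le29\|a-a'\|.
\]
So the prescription is consistent and $29$-Lipschitz on $\bigcup_J\mathcal T_l(J)$, which contains $0$. Kirszbraun's theorem~\cite{kirszbraun} states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. This gives $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}(a)]
Set $\beta^2=1/(2(k+2))$ and $\tau=\beta^2/(4(k+2))$.

\textbf{Step 1: the game.}
An example $z$ is uniform on $[N]$. Let $X(z)=(\mathbf 1-2ne_z)/\sqrt D\in\R^D$, so that $\|X(z)\|\le2$. Lemmas~\ref{lem:code} and~\ref{lem:link} give two kinds of links:
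\begin{itemize}
\item $\Phi_l^{\pm}$ at level $l$, with $y=m_{l\pm1}$, whenever $0\le l\pm1\le k$;
\item a scalar link $\Psi_z$ at level $k$, with $y(J)=\I[z\notin J]$.
\end{itemize}

Let $E=E_0\oplus\dots\oplus E_{k+1}$, where $E_l=\R^D$ for $l\le k$ and $E_{k+1}=\R$. Embed the even blocks in the space of $w$, and the odd blocks in the space of $v$, by two independent uniformly random linear isometries. Call the combined embedding $O:E\to\R^{2d}$. For $x\in B\times B$, write $O^\top x=(a_0,\dots,a_{k+1})$ and define $g(x;z)=O\hat g$, where
\begin{align*}
\hat g_0&=\Phi_1^-(a_1)-\beta X(z),&
\hat g_l&=\Phi_{l+1}^-(a_{l+1})-\Phi_{l-1}^+(a_{l-1})\quad(1\le l<k),\\
\hat g_k&=-\Phi_{k-1}^+(a_{k-1}),&
\hat g_{k+1}&=-\Psi_z(a_k).
\end{align*}
Then $g^1$ depends only on $v$, and $g^2$ only on $w$. Thus $g$ is the gradient field of
\[
f_1=\langle w,g^1(v;z)\rangle,\qquad f_2=-\langle v,g^2(w;z)\rangle.
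\]
It is $58$-Lipschitz and $\|g^j\|\le60$. Dividing both losses by $60$ gives a game in $\cG(d,1)$, so it suffices to analyze the unscaled game.

\textbf{Step 2: what the method sees.}
With probability at least $1-n^2/(2N)\ge1-1/\log^2n$, the examples are distinct. Condition on this event and on their set $J$. Write $m_l=m_l(J)$ and $p_l=Om_l$. For a point $x$, define
\[
t_l=\langle x,p_l\rangle,\quad s_l=[t_l]_\tau\quad(0\le l\le k),\qquad
s_{-1}=\beta,\quad s_{k+1}=s_{k+2}=0.
\]
Call $x$ \emph{regular} if $a_l\in\mathcal T_l(J)$ for all $l\le k$ and $|a_{k+1}|\le\nu$.

The sample mean of $X(z)$ is $m_0$. At a regular point, $\Psi_z(a_k)=0$ for every sampled $z$. Hence, at regular points,
\[
G_S(x)=G^\circ(x):=\sum_{l=0}^k(s_{l+1}-s_{l-1})p_l.
\]
The field $G^\circ$ is defined everywhere and depends only on $p_0,\dots,p_k$.

Run the method against $G^\circ$, with function values given by the formulas for $f_1$ and $f_2$ above. Condition also on $p_0,\dots,p_k$ and on the method's randomness. Its $Q$ queries and its output are now fixed points.

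For each such point, regularity consists of at most $D(k+2)$ inequalities $|\langle x,Oe\rangle|\le\nu$. Here $e$ lies in one block, is orthogonal to all the $m_l$, and has norm at most one. Under the conditioning, $Oe/\|e\|$ is uniform on the unit sphere of a subspace of one player's space, of dimension at least $d-k-1\ge d/2$. By the spherical cap bound, each inequality fails with probability at most $2e^{-d\nu^2/4}$.

We have $\nu^{-2}\asymp Dk^4\asymp n^2\log^7n$. By the assumption on $d$ and a union bound, all $Q+1$ points are regular with probability at least $1-1/n$. In that case, induction over the queries shows that this run coincides with the run on the true empirical game. So, with probability at least $1-2/\log^2n$, the examples are distinct and the true output is regular.

\textbf{Step 3: every regular point has large risk.}
Let $\bar u_l\in E_l$, for $l\le k$, have its last $M$ entries equal to $2/\sqrt D$ and its other entries zero. Let $\bar u_{k+1}=m_{k+1}=1\in E_{k+1}$. Then $\langle\bar u_l,m_l\rangle=1$ and $\|\bar u_l\|^2\le2$ for all $l$. The point
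\[
u=\beta\,O\sum_{l=0}^{k+1}\bar u_l
\]
has norm at most one and does not depend on the sample.

At a regular point, $\E_z\Psi_z(a_k)=(1-n/N)s_k$. Also $\|\E_zX(z)-m_0\|\le2\sqrt{n/D}$. Hence $G(x)$ is within distance $2/\sqrt n$ of
\[
\widetilde G(x)=\sum_{l=0}^{k+1}(s_{l+1}-s_{l-1})\,Om_l,
\]
which has one more term than $G^\circ(x)$.

Put $t_{k+1}=a_{k+1}$. Then $|t_l-s_l|\le\tau$ and $|s_l|\le1$ for $0\le l\le k+1$. Two telescoping sums give
\begin{align*}
\langle\widetilde G(x),x\rangle&\ge\sum_{l=0}^{k+1}(s_{l+1}-s_{l-1})s_l-2\tau(k+2)=-\beta s_0-\beta^2/2,\\
\langle\widetilde G(x),u\rangle&=\beta\sum_{l=0}^{k+1}(s_{l+1}-s_{l-1})=-\beta s_0-\beta^2.
\end{align*}
For large $n$, every regular point thus satisfies
\[
\langle G(x),x-u\rangle\ge\beta^2/2-6/\sqrt n\ge\beta^2/4.
\]
At every other point, this inner product is at least $-240$.

The losses are linear in each player's own variable, so $\risk(\cA)\ge\E\langle G(x),x-u\rangle$ for each fixed $O$. Averaging over $O$ and using Step 2,
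\[
\E_O\,\risk(\cA)\ge\frac{\beta^2}4\Big(1-\frac2{\log^2n}\Big)-\frac{480}{\log^2n}\gtrsim\frac1{\log n}.
\]
Some fixed embedding attains this bound.
\end{proof}

\subsubsection{SGDA}

\begin{proof}[Proof of Theorem~\ref{thm:sgda}(a)]
As in~\cite{benign}, condition on the indices and examples drawn before step $t$, but not on the rest of $S$. With probability at least $1-T/n$ the next index is new, and its example is then a fresh draw from $\Pb$. So the conditional mean of $g^j(x_t;z_{i_t})$ is within $2T/n$ of $G^j(x_t)$. For one-pass SGDA the two are equal. Take expectations in \eqref{eq:ogd}, use $\|x_t^j-u\|\le2$, and apply \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgda}(b)]
It suffices to give one game for each term. The first two are standard and have $f_2=0$.

For $1/\sqrt T$, take $f_1=z\langle w,e_1\rangle$, where $z\in\{\pm1\}$ has mean $s\theta$, with $s\in\{\pm1\}$ and $\theta=1/(4\sqrt T)$. Then $R_1=\theta(1+s\E\langle w,e_1\rangle)$. The algorithm reads at most $T$ examples. By Pinsker's inequality, its output laws for the two signs are within total variation distance $1/2$. Thus $R_1\ge\theta/2$ for one of the signs.

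For $1/(\eta T)$, take $f_1=-\theta\langle w,e_1\rangle$ with $\theta=\min\{1,1/(2\eta T)\}$. All iterates have first coordinate at most $1/2$, so $R_1\ge\theta/2$.

For the last term, let $m=\lceil\min\{n,T\}/10\rceil$ and $q=m/n$. We must prove $\risk\gtrsim q$. By the second game, we may assume $\eta T\ge C/q$. We store the examples in the iterate, following~\cite{benign,ssk}, and test them with nearly orthogonal vectors, following~\cite{feldman}. The interaction between the players amplifies the stored information while the gradients remain Lipschitz.

The game below has gradients that are bounded and Lipschitz with a universal constant $C_2\ge2$. Dividing its losses by $C_2$ has the same effect on the iterates as dividing the step size by $C_2$. We may therefore analyze the unscaled game and write $\eta\le1/2$ for the reduced step size.

\textbf{The game.}
Let $C_1=10^6$, $N=C_1n$, $\delta=q/C_1$ and $\varepsilon=1/(4T)$. An example $z$ is uniform on $[N]$. There are $2^{O(n)}$ histograms $H\in\mathbb Z_{\ge0}^N$ with total count $m$. Choose unit vectors $u_H\in\R^{O(n)}$ with pairwise inner products at most $1/2$. Normalized random sign vectors suffice, by Hoeffding's inequality.

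Write $w=(a,y,c)$ with $a\in\R^N$, $y\in\R^{O(n)}$ and $c\in\R$. Let $P_\delta$ be the projection onto the ball of radius $\delta$, and define
\begin{align*}
\kappa_z(y)&=\max_{H:\,H_z>0}\big(\langle y,u_H\rangle-\|y\|/2\big)_+,\\
\Gamma(w;z)&=\Big(\varepsilon e_z,\ \ (1-2\|y\|)_+P_\delta(y)+\sum_H\big(\tfrac{\varepsilon\eta}2-\|a-\varepsilon\eta H\|\big)_+u_H,\ \ (\tfrac12-c)\kappa_z(y)\Big).
\end{align*}
At most one term of the sum is nonzero at any point. So $\Gamma$ is bounded and Lipschitz on $B$ with universal constants. Set
\[
f_1(w,v;z)=\tfrac q2c^2-\langle w,\Gamma(v;z)\rangle,\qquad f_2(w,v;z)=-f_1(v,w;z).
\]

\textbf{The trajectory.}
By symmetry, $w_t=v_t=(a_t,y_t,c_t)$ and $R_1=R_2$. We describe the unprojected updates and check that they stay in $B$.

The vector $a_t$ is $\varepsilon\eta$ times the histogram of the first $t-1$ draws, so $\|a_t\|\le1/4$. Let $H$ be the histogram of the first $m$ draws. The sum in $\Gamma$ is nonzero only at step $m+1$. Hence $y_t=r_tu_H$, where $r_t=0$ for $t\le m+1$ and
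\[
r_{m+2}=\varepsilon\eta^2/2,\qquad r_{t+1}=r_t+\eta(1-2r_t)\min\{r_t,\delta\}\quad(t\ge m+2).
\]
This sequence is nondecreasing and at most $1/2$. Since $\eta\ge1/T$, it reaches $1/4$ within $O\big((\log T)/\eta+1/(\eta\delta)\big)$ further steps. For large $C$, we get $r_t\ge1/4$ whenever $t\ge2T/5$.

Next, $\kappa_z(y_t)=\frac12r_t\I[H_z>0]$ and
\[
c_{t+1}=(1-\eta q)c_t+\eta\big(\tfrac12-c_t\big)\kappa_{z_{i_t}}(y_t).
\]
Thus $c_t\in[0,1/2]$. Together these bounds give $\|w_t\|\le3/4$, so no projection occurs.

The expected number of repeated indices among the first $m$ draws is at most $m(m-1)/(2n)\le m/20$. With probability at least $0.9$, these draws contain at least $m/2$ distinct indices. Condition on $S$ and on such draws. Each later example satisfies $H_z>0$ with probability at least $q/2$. For $t\ge2T/5$, the conditional mean $\bar c_t$ of $c_t$ therefore obeys
\[
\bar c_{t+1}\ge(1-2\eta q)\bar c_t+\eta q/32.
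\]
Since $\eta qT$ exceeds a large constant, $\bar c_t\ge1/100$ for $t\ge3T/5$. By Jensen's inequality,
\[
\frac1T\sum_{t=1}^T\E c_t^2\ge0.9\cdot0.4\cdot10^{-4}.
\]

\textbf{The population regret.}
A fresh example satisfies $H_z>0$ with probability at most $m/N=q/C_1$. On every trajectory,
\[
\langle w_t,\E_z\Gamma(w_t;z)\rangle\le\frac1T+\delta+\frac mN\le\frac{3q}{C_1},
\]
where we used $T\ge C/q$. Taking the deviation $w'=0$ gives
\[
R_1\ge\frac q{2T}\sum_{t=1}^T\E c_t^2-\frac{3q}{C_1}\ge10^{-5}q.
\]
Since $q\ge\frac1{10}\min\{1,T/n\}$, the proof is complete.
\end{proof}

\end{document}
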